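\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{pn}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

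\title{\Large\textbf{Sharp Limits of Equivariant Liquid Association Analysis\\ for High-Dimensional Gaussian Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized liquid association analysis looks for linear combinations of two data modalities whose association changes with a covariate $Z$. We determine when these combinations can be found, and how accurately, without sparsity. We assume that the modalities are centered Gaussian given $Z$, with unknown covariances and with dimensions satisfying $p_k/n\to\gamma_k\in(0,1)$. Their association is a correlation matrix $F(Z)$ of fixed size and fixed law, with norm bounded away from one. Among procedures that are equivariant under changes of basis in each modality, nontrivial recovery is possible if and only if
\[
\|\E\{F(Z)\otimes F(Z)\}\|>\sqrt{\gamma_1\gamma_2/\{(1-\gamma_1)(1-\gamma_2)\}}.
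\]
Strictly below this threshold, no invariant test of independence is consistent. Above it, the best limiting accuracy is given by a matrix fixed-point equation. A spectral algorithm attains this accuracy without knowing the link $F$, provided that a dictionary of size $e^{o(n)}$ approximates it. The running time is polynomial in $n$ and the dictionary size. For any fixed measurable link of a fixed-dimensional covariate, a dictionary of size $n$ suffices. The matrices $F(z)$ need not share singular vectors. The theory extends to any fixed number of modalities, and to low-rank changes of covariance within them.
\end{abstract}

\section{Introduction}

\subsection{Motivation and problem formulation}

Two types of measurement on the same subjects may be positively related in one part of a population and negatively related in another. A pooled analysis can then miss the relation entirely. \citet{li2002} introduced liquid association to describe this effect for scalar variables. \citet{lzz} extended it to vectors $X\in\R^{p_1}$ and $Y\in\R^{p_2}$, in order to study how the relation between two brain proteins depends on age. Their model has the form
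\begin{equation}\label{eq:glaa}
\E(XY^T\mid Z=z)=\Gamma_1F(z)\Gamma_2^T,
\end{equation}
where $\Gamma_k$ is $p_k\times r_k$, the ranks $r_k$ are small, and the link $F$ is an unknown matrix-valued function. They estimate the loadings by a sparse decomposition of the sample third-moment tensor. Their error bound has order $\{s_1s_2s_3\log(p_1p_2p_3)/n\}^{1/2}$, where the $s_k$ are sparsity levels and $p_3$ is the dimension of $Z$.

Such a bound gives a sufficient condition for one method to work. It leaves three basic questions open. Which feature of the link decides whether the data reveal the linear combinations? What is the best possible accuracy? What is lost by not knowing the link, or by requiring a fast algorithm? We answer these questions, with exact constants, for the Gaussian version of \eqref{eq:glaa}, which is the version simulated by \citet{lzz}. We take $p_1$ and $p_2$ to be fixed fractions of $n$, and put no structure on the loadings or the marginal covariances. Accordingly we consider equivariant procedures, which, like canonical correlation analysis (CCA), do not depend on the basis in which each modality is recorded.

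\subsection{Related work}

When $F$ is constant, \eqref{eq:glaa} is the spiked CCA model. \citet{bao} found the threshold at which a sample canonical correlation leaves the bulk. \citet{bg} computed the angles between the sample and true canonical variables above it. \citet{jo} obtained the limiting likelihood ratios of invariant rank-one problems below their thresholds, including CCA and the comparison of two covariance matrices. Recently, \citet{du} constructed optimal spectral algorithms for two-view models, including CCA with isotropic marginals, and \citet{yang} found sharp thresholds for multi-view spiked Wigner models. In these CCA models, all subjects share one cross-covariance matrix, whose singular value decomposition splits the signal into scalar pairs. A varying link has no such decomposition in general.

A second line of work concerns index models for one Gaussian vector with identity covariance. \citet{luli} and \citet{mm} analyzed spectral methods for a single index. For several indices, \citet{troiani} expressed the threshold of approximate message passing through a linear map on matrices. Spectral methods and their phase transitions were then studied by \citet{defilippis}, \citet{kzm} and \citet{kmp}. Our signal strength $\rho$ is an analogue of the quantity of \citet{troiani}. Weighting by an inverse conditional covariance appears in \citet{defilippis}, and in the likelihood of \citet{cook}. For several indices, the benchmark of \citet{troiani} and \citet{defilippis} is the recovery threshold of first-order algorithms. Here the covariances are unknown, there are several modalities, and the benchmark is the accuracy of every equivariant estimator, whatever its running time.

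\subsection{Proposal and contributions}

Our results hold in the Gaussian model with fixed ranks, a uniformly nonsingular conditional covariance of fixed law, and $p_k/n\to\gamma_k\in(0,1)$.

First, we identify the signal strength. For two modalities it is $\kappa=\|\E\{F(Z)\otimes F(Z)\}\|$. It can exceed the mean squared conditional correlation of every single pair of linear combinations, and it can be large when the third-moment tensor is zero.

Second, we find matrices $K_k^*$ that bound the accuracy of every equivariant estimator in the positive semidefinite order. They all vanish exactly when the signal strength is at or below an explicit threshold. Strictly below it, invariant tests of independence cannot be consistent either.

Third, we give an algorithm that attains $K_k^*$ in all directions at once. It needs only a dictionary of $e^{o(n)}$ candidate links, one of which is close to the truth. Under this condition, ignorance of the link costs nothing in the limit. If the dictionary has polynomial size, polynomial running time costs nothing either.

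One observation drives all three proofs. Given the invariant part of the data, the unobserved scores have a density that is nearly the exponential of a quadratic form. A change of variables then shows that all the recoverable signal lies at the bottom of the spectrum of that form.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:est} describes the algorithm. Section~\ref{sec:theory} states the theorems, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:disc} discusses the limitations. All proofs are in the Appendix.

\section{Liquid Association with Unknown Covariances}\label{sec:model}

\subsection{Dimension reduction model}

We allow $m\ge1$ modalities $X_k\in\R^{p_k}$, and a covariate $Z$ in an arbitrary measurable space. Suppose that, for unknown invertible matrices $U_k$,
\begin{equation}\label{eq:model}
X_k=U_k\begin{pmatrix}A_k\\ N_k\end{pmatrix},\qquad
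W=(A_1^T,\dots,A_m^T)^T,\qquad W\mid Z\sim \mathrm{N}\{0,C(Z)\}.
\end{equation}
The scores $A_k\in\R^{r_k}$ are the linear combinations that we seek. The $N_k$ are independent standard normal vectors, independent of $(W,Z)$. Put $r=\sum_kr_k$. We partition $r\times r$ matrices by modality, and write $\bd$ for the block-diagonal part. We normalize the scores and bound the link $C$ by
\begin{equation}\label{eq:norm}
\bd\,\E C(Z)=I,\qquad b^{-1}I\preceq C(z)\preceq bI.
\end{equation}
The null hypothesis $H_0$ is $C\equiv I$, under which $X_1,\dots,X_m,Z$ are independent.

To recover \eqref{eq:glaa}, let $(X,Y)$ be centered Gaussian given $Z$, with marginal covariances $\Sigma_1,\Sigma_2$ that do not depend on $Z$. Absorbing constant matrices into $F$, we may assume $\Gamma_k^T\Sigma_k^{-1}\Gamma_k=I$. Then \eqref{eq:model} holds with $m=2$ and
\begin{equation}\label{eq:two}
A_1=\Gamma_1^T\Sigma_1^{-1}X,\qquad A_2=\Gamma_2^T\Sigma_2^{-1}Y,\qquad
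C(z)=\begin{pmatrix}I&F(z)\\F(z)^T&I\end{pmatrix}.
\end{equation}
Condition \eqref{eq:norm} says that the operator norm $\|F(z)\|$ is bounded away from one.

\subsection{Accuracy and equivariance}

We observe $n$ independent copies of $(X_1,\dots,X_m,Z)$. Bold letters, such as $\bX_k$ and $\bW$, denote data matrices with one row per subject.

\begin{definition}
The accuracy of a $p_k\times d$ matrix $B$ of full column rank is
\[
K_k(B)=\cov(A_k,B^TX_k)\,\{\cov(B^TX_k)\}^{-1}\cov(B^TX_k,A_k),
\]
where the covariances refer to a new subject and $B$ is held fixed.
\end{definition}

We have $0\preceq K_k(B)\preceq I$. Its eigenvalues are the squared canonical correlations between the true and the estimated combinations. When $d=r_k$, the squared Frobenius distance between the projections onto the true and estimated subspaces, after whitening $X_k$, is $2\{r_k-\tr K_k(B)\}$.

\begin{definition}
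An estimator $(\widehat B_k)_k$ is equivariant if replacing each $\bX_k$ by $\bX_kG_k$, with $G_k$ invertible, replaces $\spn(\widehat B_k)$ by $G_k^{-1}\spn(\widehat B_k)$. A test is invariant if this replacement does not change it.
\end{definition}

Let $\cX_k\subset\R^n$ be the column space of $\bX_k$. Equivariance means that the fitted spaces $\spn(\bX_k\widehat B_k)$ depend only on $\cX_1,\dots,\cX_m$ and $Z_1,\dots,Z_n$.

\subsection{Signal strength and a fixed-point equation}

Let $\gamma_k\in(0,1)$ be the limit of $p_k/n$. Put $c_k=1-\gamma_k$, and let $c$ be the block-diagonal matrix with blocks $c_kI_{r_k}$. Writing $C=C(Z)$, define
\begin{equation}\label{eq:rho}
\rho=\max_{M\neq0\text{ block diagonal}}\frac{\E\tr(M^TCMC)}{\tr(M^Tc^{-1}M)}.
\end{equation}
For a symmetric block-diagonal matrix $\delta\succ-b^{-1}I$, define
\begin{equation}\label{eq:T}
\Psi(\delta)=\bd\,\E(C^{-1}+\delta)^{-1},\qquad T(\delta)=c\{\Psi(\delta)^{-1}-I\}.
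\end{equation}

\begin{pn}\label{pn:fix}
Under \eqref{eq:norm}, the equation $\delta=T(\delta)$ has a largest positive semidefinite solution $\delta^*$. Moreover, $\delta^*\neq0$ if and only if $\rho>1$.
\end{pn}

One can compute $\delta^*$ by iterating $T$ from $(b-1)c(I-c)^{-1}$. The optimal accuracy will turn out to be
\begin{equation}\label{eq:Kstar}
K_k^*=\delta_k^*(I+\delta_k^*)^{-1},\qquad k=1,\dots,m.
\end{equation}

\section{Weighted Spectral Estimation}\label{sec:est}

Let $\cE$ be the space of $n\times r$ matrices $\xi=(\xi_1,\dots,\xi_m)$ such that the $r_k$ columns of $\xi_k$ lie in $\cX_k$. We give it the Frobenius inner product. The true score matrix $\bW$ belongs to $\cE$. Let $c_n$ be the matrix $c$ with $p_k/n$ in place of $\gamma_k$. For a candidate link $R$, define a symmetric operator $H_R$ on $\cE$ by
\begin{equation}\label{eq:H}
\ip{\xi}{H_R\xi}=\sum_{i=1}^n\xi_{(i)}^T\{R(Z_i)^{-1}-c_n\}\xi_{(i)},
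\end{equation}
where $\xi_{(i)}\in\R^r$ is the $i$th row of $\xi$. This is a matrix of order $\sum_kp_kr_k$.

The algorithm takes the lowest eigenvectors of $H_R$ for each candidate. It then uses a vanishing fraction of the subjects to select a candidate and to reduce the number of combinations to $r_k$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{description}[leftmargin=1.5em]
\item[Input.] The data, the ranks $r_k$, and a finite nonrandom dictionary $\cR_n$ of functions with $b^{-1}I\preceq R(z)\preceq bI$.

\item[Step 1, initialization.] Put $\ell_n=\log(n|\cR_n|)$ and $\tau_n=(\ell_n/n)^{1/4}$. Hold out $n'=\lceil(n\ell_n)^{1/2}\rceil$ subjects, and train on the rest. Let $\cD$ consist of all functions $I+M(R-I)M^T$, where $R\in\cR_n$ and $M$ runs over a $1/n$-net of the block-diagonal contractions.

\item[Step 2, eigenvectors.] For each $R\in\cD$, form $H_R$ from the training sample and compute its $d_0=\sum_kr_k^2$ lowest eigenvectors. Let $V_k(R)\subset\cX_k$ be the span of the columns of their $k$th blocks, enlarged within $\cX_k$ if necessary to dimension $r_kd_0$. Find $B_k(R)$ such that $\bX_kB_k(R)$ is a basis of $V_k(R)$. Multiply $B_k(R)$ on the right by the inverse square root of the held-out second-moment matrix of $B_k(R)^TX_k$.

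\item[Step 3, selection.] Let $R,R'$ run over $\cD$, and let $O_k$ run over a $1/n$-net of the $r_kd_0\times r_k$ semi-orthogonal matrices. Let $s_i\in\R^r$ stack the vectors $O_k^TB_k(R)^TX_{ki}$. Minimize
\begin{equation}\label{eq:loss}
\frac1{n'}\sum_{i\text{ held out}}\big\{\log\det R'(Z_i)+s_i^TR'(Z_i)^{-1}s_i\big\}-r.
\end{equation}

\item[Output.] The matrices $\widehat B_k=B_k(R)O_k$ at the minimum. Reject $H_0$ if the minimum is below $-\tau_n^{1/2}$.
\end{description}

Bases and enlargements in Step 2 are chosen by rules that depend only on the training column spaces and covariates, and ties in Step 3 are broken in a fixed order. The algorithm is then equivariant. For fixed $r$ the nets can be taken of polynomial size, so the number of arithmetic operations is polynomial in $n$ and $|\cR_n|$. Upper bounds on the ranks suffice, because \eqref{eq:model} allows some scores to be pure noise.

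\section{Theoretical Properties}\label{sec:theory}

We use three assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{a1} (Model). The observations are i.i.d.\ and satisfy \eqref{eq:model} and \eqref{eq:norm}. The numbers $m,r_k,b$ and the law of $C(Z)$ do not depend on $n$.
\item\label{a2} (Dimensions). $p_k/n\to\gamma_k\in(0,1)$ for every $k$.
\item\label{a3} (Dictionary). $\log|\cR_n|=o(n)$ and $\min_{R\in\cR_n}\E\|R(Z)-C(Z)\|^2\to0$.
\end{enumerate}

The matrices $U_k$ and the space of $Z$ may change freely with $n$. If the link is known, \ref{a3} holds with $\cR_n=\{C\}$. Suppose instead that $Z$ has a fixed law on $\R^{p_3}$, discrete or continuous or mixed, and that $C$ is any fixed measurable link. Enumerate the admissible functions that take rational values on finitely many dyadic cubes and equal $I$ elsewhere. The first $n$ of them satisfy \ref{a3}, whatever the law and the link. If $p_3$ grows and $C$ is a fixed function of $s$ unknown coordinates with a fixed joint law, we apply these functions to every $s$-tuple of coordinates. The dictionary then has size at most $np_3^s$, which allows $\log p_3=o(n)$.

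\begin{thm}[Limit on accuracy]\label{thm:limit}
Suppose \ref{a1} and \ref{a2} hold. Every equivariant estimator with a fixed number of columns satisfies
\[
K_k(\widehat B_k)\preceq K_k^*+o_p(1)I,\qquad k=1,\dots,m.
\]
In particular, if $\rho\le1$, then $K_k(\widehat B_k)\to0$ in probability for all $k$.
\end{thm}

The estimator in Theorem~\ref{thm:limit} may use the true link and unlimited computation. Algorithm 1 does equally well.

\begin{thm}[Adaptive attainment]\label{thm:attain}
Suppose \ref{a1} to \ref{a3} hold. Then Algorithm 1 has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $K_k(\widehat B_k)\to K_k^*$ in probability, for $k=1,\dots,m$.
\item Its rejection probability tends to zero under $H_0$, and to one if $\rho>1$.
\end{enumerate}
\end{thm}

\begin{thm}[Limit on detection]\label{thm:detect}
Suppose \ref{a1} and \ref{a2} hold and $\rho<1$. If a sequence of invariant tests of $H_0$ has level tending to zero, then its power also tends to zero.
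\end{thm}

For model \eqref{eq:glaa}, the threshold separates into a signal term and a dimension term.

\begin{cor}\label{cor:two}
In model \eqref{eq:two}, put
\[
\kappa=\|\E\{F(Z)\otimes F(Z)\}\|,\qquad
\kappa_c=\sqrt{\frac{\gamma_1\gamma_2}{(1-\gamma_1)(1-\gamma_2)}}.
\]
Then $\rho-1$ and $\kappa-\kappa_c$ have the same sign.
\end{cor}

Theorem~\ref{thm:limit} also yields a bound, at a somewhat lower threshold, for estimators that are not equivariant.

\begin{cor}\label{cor:all}
Suppose \ref{a1}, \ref{a2} and \eqref{eq:two} hold. Put $\theta=1/(1+\max_k\gamma_k)$, and suppose that
$\kappa^2\le\gamma_1\gamma_2/\{(1-\theta\gamma_1)(1-\theta\gamma_2)\}$.
Then, for every sequence of estimators with a fixed number of columns, there is a sequence of matrices $U_1,U_2$ under which both accuracies tend to zero in probability.
\end{cor}

When $\gamma_1=\gamma_2=\gamma$, the worst-case threshold over all estimators therefore lies between $\gamma(1+\gamma)$ and $\gamma/(1-\gamma)$. The ratio of these two numbers is $1-\gamma^2$.

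\section{Examples}\label{sec:ex}

\subsection{One pair of linear combinations}

Take model \eqref{eq:two} with $r_1=r_2=1$, so that $\kappa=\E F^2$. Substituting $\delta_k=K_k/(1-K_k)$ in \eqref{eq:T} shows that $(K_1^*,K_2^*)$ is the largest solution in $[0,1)^2$ of
\[
(1-K_1)\,\E\frac{K_2F^2}{1-K_1K_2F^2}=\frac{\gamma_1K_1}{1-\gamma_1+\gamma_1K_1}
\]
and of the same equation with the indices exchanged. For constant $F$, the threshold is that of \citet{bao}. The corresponding in-sample squared sine, $c_k/(c_k+\delta_k^*)$ by Lemma~\ref{lem:convert} below, agrees with Theorem 2.5 of \citet{bg}.

If $|F|\equiv\lambda$, $\gamma_1=\gamma_2=\gamma$ and $\lambda^2>\gamma/(1-\gamma)$, then
\[
K_1^*=K_2^*=\frac{\lambda^2(1-\gamma)-\gamma}{\lambda^2(1-2\gamma)}.
\]
The link $F(z)=\operatorname{sign}(z)\operatorname{diag}(0.95,0.85)$ simulated by \citet{lzz} splits into two such pairs. With $p_1=p_2=p$, recovery begins at $n/p\approx2.11$. At $n/p=5$, the two optimal limiting accuracies are about $0.96$ and $0.87$, without any use of sparsity.

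\subsection{A rotating association}

Let $r_1=r_2=2$, let $Z$ be uniform on $[0,2\pi]$, and let $F(z)$ be $\lambda$ times the rotation by the angle $z$. Since $\E F=0$, all population canonical correlations vanish. For any unit vectors $u,v$ we have $\E(u^TFv)^2=\lambda^2/2$. Yet $\kappa=\lambda^2$, because $FF^T=\lambda^2I$. Thus, when $\lambda^2/2<\kappa_c<\lambda^2$, the two planes can be estimated with positive accuracy, although each single pair of combinations would be below the threshold on its own.

\subsection{The third-moment estimator}

For scalar $Z$ and with its sparsity thresholds set to zero, the algorithm of \citet{lzz} returns the leading singular vectors of $\widetilde\Delta=n^{-1}\sum_iZ_iX_iY_i^T$. In our regime this can fail at every signal strength.

\begin{pn}\label{pn:moment}
Suppose \ref{a1}, \ref{a2} and \eqref{eq:two} hold, with $r_1=r_2=1$, identity marginal covariances and $Z\sim\mathrm N(0,1)$. For every link, the leading singular vectors of $\widetilde\Delta$ have accuracy $O_p(1/\log n)$.
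\end{pn}

The decay is slow, and is caused by the largest values of $|Z_i|$. The same effect motivates truncation in phase retrieval \citep{chen}. The proposition says nothing against the thresholded algorithm in the sparse setting for which it was designed.

\section{Discussion}\label{sec:disc}

In the Gaussian model, the linear combinations behind a varying association can be estimated to the best equivariant accuracy by eigenvalue computations and a small validation sample. Several questions remain.

First, we assume zero conditional means and a low-rank association, as in \eqref{eq:glaa}. Our test is a test of independence, so it also responds to a constant part of $F$. An unknown constant association of full rank would need a separate analysis. We also do not settle testing at $\rho=1$.

Second, the exact bounds concern equivariant procedures. They do not restrict methods that exploit sparsity when it is present. Indeed, $\kappa<1\le\kappa_c$ whenever $\gamma_1+\gamma_2\ge1$. The imaging study of \citet{lzz} has $(n,p_1,p_2)=(81,60,26)$. At such ratios, in the limit under \eqref{eq:two}, a successful method must make use of the basis in which the data are recorded, as theirs does.

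Finally, \ref{a3} excludes links with a number of unknown parameters proportional to $n$, such as a dense index of a covariate with $p_3\asymp n$. Theorems~\ref{thm:limit} and~\ref{thm:detect} still hold there, but we do not claim that they are sharp.

\appendix
\section{Appendix: Proofs}

Throughout, $L$ denotes a constant that does not depend on $n$ and may change between occurrences. We write $C_i=C(Z_i)$, and $M_k$ for the $k$th block of a block-diagonal matrix $M$. A vector $e\in\R^{r_k}$ is also regarded as a vector of $\R^r$.

\subsection{The fixed-point equation}

\begin{proof}[Proof of Proposition~\ref{pn:fix}]
For $e\in\R^{r_k}$, a Lagrange multiplier calculation gives
\[
e^T\Psi(\delta)^{-1}e=\min\big\{\E\,x^T(C^{-1}+\delta)x:\ x=x(Z)\in\R^r,\ \E x_k=e\big\}.
\]
Hence $T$ is increasing and concave in the positive semidefinite order, and $T(0)=0$. For $\delta\succeq0$,
\begin{equation}\label{eq:sandwich}
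I+\delta\preceq\Psi(\delta)^{-1}\preceq bI+\delta .
\end{equation}
The lower bound follows from the case $\delta=0$ and Jensen's inequality, and the upper bound from the choice $x\equiv e$.

Put $\bar\delta=(b-1)c(I-c)^{-1}$. By \eqref{eq:sandwich}, $T(\bar\delta)\preceq\bar\delta$, and every $\delta\succeq0$ with $\delta\preceq T(\delta)$ satisfies $\delta\preceq\bar\delta$. The iterates of $T$ from $\bar\delta$ thus decrease to a fixed point $\delta^*$ that dominates every such $\delta$.

The derivative of $T$ at zero is $\cL(M)=c\,\bd\,\E(CMC)$. On all block-diagonal matrices, with inner product $\tr(M^Tc^{-1}M')$, the map $\cL$ is self-adjoint and nonnegative, and its largest eigenvalue is $\rho$. Take a blockwise singular value decomposition $M=\sum_a\sigma_au_av_a^T$. Then
\[
\tr(M^TCMC)=\sum_{a,a'}\sigma_a\sigma_{a'}(u_a^TCu_{a'})(v_a^TCv_{a'}).
\]
This is at most the average of the same expression for $(MM^T)^{1/2}$ and for $(M^TM)^{1/2}$. These two matrices have the same denominator in \eqref{eq:rho} as $M$. So there is a nonzero $M\succeq0$ with $\cL M=\rho M$.

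Suppose $\rho>1$. Concavity gives $0\preceq T(\varepsilon M)\preceq\varepsilon\rho M$, so $T(\varepsilon M)$ is supported on the range of $M$. Since $T(\varepsilon M)=\varepsilon\rho M+O(\varepsilon^2)$, we get $T(\varepsilon M)\succeq\varepsilon M$ for small $\varepsilon>0$. Hence $\delta^*\ne0$.

Conversely, suppose $e\in\R^{r_k}$ and $e^T\delta^*e>0$. The function $s\mapsto e^T\{T(s\delta^*)-s\delta^*\}e$ is concave and real analytic on $[0,\infty)$. It vanishes at $0$ and $1$, and tends to $-\infty$ by \eqref{eq:sandwich}. It therefore cannot vanish on all of $[0,1]$, and so
\begin{equation}\label{eq:strict}
e^T\{T(s\delta^*)-s\delta^*\}e>0,\qquad 0<s<1.
\end{equation}
Its derivative at zero, $e^T(\cL\delta^*-\delta^*)e$, is then positive. If $\delta^*\neq0$, summing over its eigenvectors gives $\tr\{\delta^*c^{-1}(\cL\delta^*-\delta^*)\}>0$. Thus $\rho>1$.
\end{proof}

Let $P_*$ be the orthogonal projection onto the range of $\delta^*$. Put
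\[
Q^*=I-\Psi(\delta^*)=\delta^*(c+\delta^*)^{-1},\qquad
\cI(K)=-\E\log\det\{I+K^{1/2}(C-I)K^{1/2}\},
\]
where $K$ is block diagonal and $0\preceq K\preceq I$. Let $K^*$ have blocks $K_k^*$.

\begin{lem}\label{lem:pop}
(a) $P_*$ commutes with $C(Z)$ almost surely. (b) If $0\preceq K\preceq K^*$ and $K\ne K^*$, then $\cI(K)<\cI(K^*)$.
\end{lem}

\begin{proof}
(a) Write $\delta=\delta^*$. If $\delta e=0$ with $e\in\R^{r_k}$, then
\[
0=e^TQ^*e=\E\,e^TC\delta^{1/2}(I+\delta^{1/2}C\delta^{1/2})^{-1}\delta^{1/2}Ce .
\]
So $\delta Ce=0$ almost surely, and the symmetric matrix $C$ preserves the kernel of $\delta$.

(b) Write $K=\delta(I+\delta)^{-1}$, so that $0\preceq\delta\preceq\delta^*$. Then $\cI(K)=\log\det(I+\delta)-\E\log\det(I+\delta C)$. Its gradient in $\delta$ is $(I+\delta)^{-1}-\Psi(\delta)$, which is positive semidefinite by \eqref{eq:sandwich}. At $\delta^*$ the gradient equals $(I-c)\delta^*(I+\delta^*)^{-1}(c+\delta^*)^{-1}$. This is positive definite on the range of $\delta^*$, where $\delta^*-\delta$ is supported. Integrate along the segment from $\delta$ to $\delta^*$.
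\end{proof}

\subsection{The noise operator}

A sequence $R=(R_i)_{i\le n}$ of $r\times r$ matrices acts on $\R^{n\times r}$ by $\xi_{(i)}\mapsto R_i\xi_{(i)}$. A single matrix acts as a constant sequence. Operators on subspaces of $\R^{n\times r}$, and functions of such operators, are extended by zero. We write $[\,\cdot\,]_{ii}$ for the $i$th diagonal $r\times r$ block of an operator.

Let $\cE_0\subset\cE$ be defined like $\cE$, with the column spaces of the $\bN_k$ in place of the $\cX_k$. Its codimension in $\cE$ is $d_0$. Both spaces are preserved by constant block-diagonal matrices. Put $H=H_C$, and let $H_0$ be its compression to $\cE_0$. For a continuous function $f$ and operators $\cB$ of bounded norm,
\begin{equation}\label{eq:rank}
\tr\{\cB f(H)\}=\tr\{\cB f(H_0)\}+o(n).
\end{equation}
Indeed, for a polynomial $f$ the difference $f(H)-f(H_0)$ has bounded rank and norm. The general case follows by uniform approximation.

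We use the following consequence of Theorem 2.1 of \citet{bbv}. Let $\mathcal Y=J_0+\sum_ag_aJ_a$, where the $J_a$ are deterministic symmetric matrices of order $N$ and the $g_a$ are independent standard normal variables. Let $\mathcal Y_{\rm free}=J_0\otimes1+\sum_aJ_a\otimes s_a$, where $(s_a)$ is a free semicircular family. Put $\sigma^2=\|\sum_aJ_a^2\|$, the sum excluding $J_0$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $\mathcal Y$. Then, for a universal $L_0$ and all $x\ge0$, with probability at least $1-e^{-x^2}$ every eigenvalue of $\mathcal Y$ is within
\begin{equation}\label{eq:bbv}
L_0\{(v\sigma)^{1/2}(\log N)^{3/4}+vx\}
\end{equation}
of the spectrum of $\mathcal Y_{\rm free}$. One may take $s_a=l_a+l_a^*$, where the $l_a$ are the creation operators on the full Fock space. They satisfy $l_a^*l_a=1$ and $l_a^*l_{a'}=0$ for $a\neq a'$. The next proof uses this representation in the manner of \citet{lehner}, together with linearization \citep{ht}.

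\begin{lem}\label{lem:null}
Fix $b'\ge1$ and $\varepsilon\in(0,1)$. Let $R_1,\dots,R_n$ be deterministic symmetric matrices with eigenvalues in $[1/b',b']$, and put $G=\bd(n^{-1}\sum_iR_i)$. Take independent uniformly distributed subspaces of $\R^n$ with dimensions $q_k$, where $q_k/n\to\gamma_k$. With probability at least $1-Le^{-n/L}$,
\[
\ip{\xi}{R^{-1}\xi}\ge\ip{\xi}{cG^{-1}\xi}-\varepsilon\|\xi\|^2
\]
for all $\xi$ such that the columns of each $\xi_k$ lie in the $k$th subspace.
\end{lem}

\begin{proof}
Replace $R_i$ by $G^{-1/2}R_iG^{-1/2}$ and $\xi$ by $G^{-1/2}\xi$. After adjusting $b'$ and $\varepsilon$, we may assume that $G=I$, and also that $c_k=1-q_k/n$. Represent the $k$th subspace as the kernel of an $(n-q_k)\times n$ matrix $\Phi_k$ with independent $\mathrm N(0,1/n)$ entries. Let $\Phi\xi=(\Phi_k\xi_k)_k$, and write $\Phi=\sum_ag_aE_a$, with one term for each Gaussian entry. Direct calculation gives
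\[
\sum_aE_a^TE_a=c,\qquad \sum_aE_aE_a^T=I,\qquad \sum_aE_aRE_a^T=I,
\]
where the last identity uses $G=I$. Split $\Phi_{\rm free}=\Phi_++\Phi_-$, with $\Phi_+=\sum_aE_a\otimes l_a$ and $\Phi_-=\sum_aE_a\otimes l_a^*$. Then $\Phi_+^*\Phi_+=c$, $\Phi_-R\Phi_-^*=I$ and $\|\Phi_{\rm free}\|\le2$. For every vector $\zeta$ of the tensor product space, it follows that
\[
\|c^{1/2}\zeta\|=\|\Phi_+\zeta\|\le\|\Phi_{\rm free}\zeta\|+\|R^{-1/2}\zeta\|.
\]
Squaring, we find a constant $\beta=\beta(\varepsilon,b')>0$ such that
$R^{-1}-c+t+\beta\Phi_{\rm free}^*\Phi_{\rm free}\succeq\varepsilon/2$ for all $t\ge\varepsilon$. Now consider
\[
\mathcal Y(t)=\begin{pmatrix}R^{-1}-c+t&\Phi^T\\ \Phi&-\beta^{-1}I\end{pmatrix},\qquad \varepsilon\le t\le1.
\]
By the Schur complement formula, $\mathcal Y_{\rm free}(t)$ has an inverse of norm at most $L$. Here $\sigma\le1$, $v^2\le2r/n$, and the order is at most $2rn$. Apply \eqref{eq:bbv}, with $x$ a small multiple of $\sqrt n$, on a fixed fine grid of values of $t$. Since $\mathcal Y(t)$ is Lipschitz in $t$, it is invertible for all $t\in[\varepsilon,1]$ with the stated probability. So is its Schur complement $R^{-1}-c+t+\beta\Phi^T\Phi$. This matrix is positive definite at $t=1$, and hence also at $t=\varepsilon$. Restrict it to the kernel of $\Phi$.
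\end{proof}

We apply the lemma conditionally on the covariates. With $R_i=C_i$, it gives $H_0\succeq-o(1)$. With $R_i=(C_i^{-1}+\delta)^{-1}$, for a fixed $\delta\succ-b^{-1}I$, it gives
\begin{equation}\label{eq:gap}
\lambda_{\min}(H_0)\ge\lambda_{\min}\{T(\delta)-\delta\}-o_p(1).
\end{equation}
Next we find the diagonal blocks of the resolvent, by the leave-one-out method of \citet{sb}.

\begin{lem}\label{lem:res}
There is a function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that for every rational $t>0$, almost surely,
\[
\limsup_n\ \max_{i\le n}\big\|[(H_0+t)^{-1}]_{ii}-(C_i^{-1}+\delta^*)^{-1}\big\|\le\omega(t).
\]
\end{lem}

\begin{proof}
All exceptional events below have summable probabilities. By Hoeffding's inequality, the empirical law of the $C_i$ converges weakly to the law of $C(Z)$ almost surely. We condition on the covariates.

Put $D_i=C_i^{-1}-c_n+t$ and $q_k=p_k-r_k$. Let $\nu$ map a tuple of $q_k\times r_k$ matrices $(u_k)$ to $(\bN_ku_k)_k\in\cE_0$, and let $\nu_i$ return the $i$th row of the result. Define
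\[
\cK=\sum_i\nu_i^TD_i\nu_i,\qquad \cK_i=\cK-\nu_i^TD_i\nu_i,\qquad \cG=(H_0+t)^{-1}=\nu\cK^{-1}\nu^T.
\]
Apply Lemma~\ref{lem:null} to the whole sample and to each sample with one row deleted. Together with the usual bounds on the extreme singular values of Gaussian matrices, it shows that $\cK$ and all the $\cK_i$ have eigenvalues in $[n/L,Ln]$, and that $\|\cG\|\le2/t$. Here $L$ may depend on $t$. The Woodbury identity gives
\[
[\cG]_{ii}^{-1}=(\nu_i\cK_i^{-1}\nu_i^T)^{-1}+D_i.
\]
Given $\cK_i$, the entries of $\nu_i\cK_i^{-1}\nu_i^T$ are Gaussian quadratic forms whose matrices have Frobenius norm $O(n^{-1/2})$. Their means form a block-diagonal matrix of partial traces of $\cK_i^{-1}$, because the $\bN_k$ are independent. Also, $\cK_i^{-1}-\cK^{-1}$ has rank at most $r$ and norm $O(1/n)$. The Hanson--Wright inequality therefore gives, uniformly in $i$,
\begin{equation}\label{eq:loo}
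[\cG]_{ii}^{-1}=D_i+\Omega_n+o(1),
\end{equation}
where $\Omega_n$ is block diagonal, with eigenvalues in $[1/L,L]$.

A constant block-diagonal matrix $M$ acts on the domain of $\nu$ as well, and $M\nu=\nu M$. Hence $\tr(M\cG D)=\sum_kq_k\tr M_k$. Equivalently, $\bd(n^{-1}\sum_i[\cG]_{ii}D_i)$ has blocks $(q_k/n)I$. Put $G_n(t)=\bd(n^{-1}\sum_i[\cG]_{ii})$. By \eqref{eq:loo}, we obtain $G_n(t)\Omega_n=c+o(1)$.

On compact subsets of $(0,\infty)$, the functions $G_n$ are eventually uniformly Lipschitz, bounded, and bounded below by a positive multiple of $I$. So every subsequence has a further subsequence along which $G_n\to G$ locally uniformly. Define the continuous function $\delta(t)=c\{G(t)^{-1}-I\}+tI$. Along this subsequence, for rational $t$, \eqref{eq:loo} becomes
\[
[\cG]_{ii}^{-1}=C_i^{-1}+\delta(t)+o(1).
\]
Whenever $\delta(t)\succ-b^{-1}I$, averaging the inverses gives $G(t)=\Psi\{\delta(t)\}$, that is,
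\begin{equation}\label{eq:pert}
\delta(t)=T\{\delta(t)\}+tI.
\end{equation}
By continuity this also holds at irrational $t$ with $\delta(t)\succ-b^{-1}I$. The set $\{t>0:\delta(t)\succeq0\}$ is relatively closed and contains $[1,\infty)$. It is open, since \eqref{eq:pert} gives $\delta(t)\succeq tI$ on it. So it is all of $(0,\infty)$.

Finally, let $\delta\succeq0$ be any solution of \eqref{eq:pert}, and let $s\in[0,1]$ be maximal with $\delta\succeq s\delta^*$. Monotonicity and concavity give $\delta\succeq s\delta^*+tI$, so $s=1$. By \eqref{eq:sandwich}, these solutions are bounded for $t\le1$. Any limit of them as $t\downarrow0$ is a fixed point of $T$ that dominates $\delta^*$, and so equals $\delta^*$. We may take $\omega(t)$ to be $b^2$ times the supremum of $\|\delta-\delta^*\|$ over the positive semidefinite solutions.
\end{proof}

\subsection{The scores given the column spaces}

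Let $\cF$ be the $\sigma$-field generated by the covariates and $\cX_1,\dots,\cX_m$. For $w\in\cE$, define
\[
S_k(w)=\frac{w_k^Tw_k}n,\qquad
\Theta(w)=\sum_k\frac{n-p_k}2\{\tr S_k(w)-\log\det S_k(w)-r_k\}\ge0,
\]
and put $g(w)=\exp\{-\ip w{Hw}/2-\Theta(w)\}$.

\begin{lem}\label{lem:post}
(a) Given $\cF$, the matrix $\bW$ has a density on $\cE$ proportional to $g$. The likelihood ratio on $\cF$ against $H_0$ is $\Lambda=a_n\int_{\cE}g(w)\,dw$, where $a_n$ depends on the data only through the covariates.

(b) For any $\cF$-measurable operators $\cB$ on $\cE$ with norms bounded by a constant,
\[
\ip{\bW}{H\cB\bW}=\tr\cB+O_p(\sqrt n).
\]
\end{lem}

\begin{proof}
(a) First let $C\equiv I$. Write $\bA_k=O\,G^{1/2}$, where $G=\bA_k^T\bA_k$. The matrix $G$ is independent of $(O,\cX_k)$, and has density proportional to $(\det G)^{(n-r_k-1)/2}e^{-\tr G/2}$. By rotation invariance, given $\cX_k$, the frame $O$ is uniform among the orthonormal frames in $\cX_k$. In the coordinates $(O,G)$, Lebesgue measure on $\cX_k^{r_k}$ is a constant times $(\det G)^{(p_k-r_k-1)/2}\,dO\,dG$. So the conditional density of $\bA_k$ is a deterministic constant times $\det(w_k^Tw_k)^{(n-p_k)/2}e^{-\|w_k\|^2/2}$.

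For general $C$, the joint law of all the variables is obtained by multiplying by
\[
\prod_i(\det C_i)^{-1/2}\exp\{-\ip{\bW}{(C^{-1}-I)\bW}/2\}.
\]
Both claims follow, since $\ip w{c_nw}=\sum_k(n-p_k)\tr S_k(w)$.

(b) Assume $\|\cB\|\le1$. For small $\varepsilon>0$, let $\mathcal T=\{w:\max_k\|S_k(w)-I\|\le\varepsilon\}$. Take $w\in\mathcal T$ and $s=\pm\varepsilon$, and put $w'=(I-s\cB)w$. Then $\|w\|^2\le2rn$ and $\|S_k(w')-I\|\le L\varepsilon$. Hence both $\Theta(w)$ and $\Theta(w')$ lie in $[0,L\varepsilon^2n]$. Moreover,
\[
\ip{w'}{Hw'}\le\ip w{Hw}-2s\ip w{H\cB w}+L\varepsilon^2n,\qquad
\log\det(I-s\cB)\ge-s\tr\cB-L\varepsilon^2n.
\]
It follows that
\[
g(w')\det(I-s\cB)\ge g(w)\exp\{s(\ip w{H\cB w}-\tr\cB)-L\varepsilon^2n\}.
\]
The integral of the left side over $w\in\mathcal T$ is at most $\int g$. Therefore
\[
\E\big[1(\bW\in\mathcal T)\exp\{s(\ip{\bW}{H\cB\bW}-\tr\cB)\}\big]\le e^{L\varepsilon^2n}.
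\]
Take $\varepsilon=x/\sqrt n$ with $x$ fixed. Chebyshev's inequality gives $\Pr(\bW\notin\mathcal T)\le L/x^2$. By Markov's inequality, the probability that $\bW\in\mathcal T$ and the deviation exceeds $(L+1)x\sqrt n$ in absolute value is at most $2e^{-x^2}$.
\end{proof}

Fix $\eta>0$. Let $\Pi$ be the spectral projection of $H$ for $(-\infty,\eta)$, and put $\varphi(x)=x^{-1}1(x\ge\eta)$. Write $\widehat\bW=\Pi\bW$, with blocks $\widehat\bA_k$. For a symmetric $\cF$-measurable $\cB$ of bounded norm, compressed to $\cE$, apply Lemma~\ref{lem:post}(b) to $\varphi(H)\cB(I+\Pi)$. Since $H\varphi(H)=I-\Pi$ and $\Pi\varphi(H)=0$, we obtain the central identity
\begin{equation}\label{eq:key}
\ip{\bW}{\cB\bW}=\ip{\widehat\bW}{\cB\widehat\bW}+\tr\{\cB\varphi(H)\}+o_p(n).
\end{equation}
We record two cases. Let $e\in\R^{r_k}$ be a unit vector, and let $\cB_e$ be the operator given by the constant matrix $ee^T$. Let $P_V$ be the projection onto an $\cF$-measurable subspace $V\subset\R^n$ of bounded dimension. Then
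\begin{align}
\|\widehat\bA_ke\|^2&=n-\tr\{\cB_e\varphi(H)\}+o_p(n),\label{eq:key1}\\
\|P_V\bA_ke\|^2&=\|P_V\widehat\bA_ke\|^2+o_p(n).\label{eq:key2}
\end{align}
In \eqref{eq:key2}, the trace term is bounded because the operator has bounded rank.

The last lemma relates the fit within the sample to the accuracy for a new subject.

\begin{lem}\label{lem:convert}
Let $\widehat B_k$ be equivariant, with a fixed number of columns. Put $V=\spn(\bX_k\widehat B_k)$ and $Q=\bA_k^TP_V\bA_k/n$. Then
\[
K_k(\widehat B_k)=c_kQ(I-\gamma_kQ)^{-1}+o_p(1).
\]
The right side is increasing in $Q$, and its leading term equals $K_k^*$ at $Q=Q_k^*$.
\end{lem}

\begin{proof}
Drop the index $k$, and take $U=I$ by equivariance. Let $x$ be an $\cF$-measurable basis of $V$ with $x^Tx=nI$. Write $x=\bA u+\bN v$, so that $K=u(u^Tu+v^Tv)^{-1}u^T$. Let $\bN^\perp$ and $x^\perp$ be the residuals of $\bN$ and $x$ after projection on the columns of $\bA$. With $+$ denoting the pseudoinverse,
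\[
v^Tv=x^{\perp T}(\bN^\perp\bN^{\perp T})^+x^\perp,\qquad u=\bA^+x-\bA^+\bN v.
\]
Given $\cF$ and $\bW$, rotation invariance shows that $\bN^\perp\bN^{\perp T}$, restricted to its range, is a standard Wishart matrix of order $p_k-r_k$ with $n-r_k$ degrees of freedom. The quadratic form of its inverse at a fixed vector $y$ has the law of $\|y\|^2/\chi^2_{n-p_k+1}$. Put $a=\bA^Tx/n$. Since $\bA^T\bA/n\to I$, polarization gives $v^Tv=(I-a^Ta)/c_k+o_p(1)$.

Given $\bW$ and the covariates, $\bA^+\bN$ is Gaussian with independent columns, and is independent of $v$. Hence $\bA^+\bN v=O_p(n^{-1/2})$ and $u=a+o_p(1)$. Thus $K=c_ka(I-\gamma_ka^Ta)^{-1}a^T+o_p(1)$, and $aa^T=Q$. The leading term equals $(c_k/\gamma_k)\{(I-\gamma_kQ)^{-1}-I\}$, which is increasing. The last claim follows by substitution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

Fix a rational $t\in(0,1)$, and take $\eta=t^2$. Define
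\[
f(x)=\frac1{x+t}-\frac{2t}{x+t^2}\quad\text{for }x\ge-t^2/2,
\]
and extend $f$ continuously by a constant to the left. Then $f\le0$ on $(-\infty,t^2]$, and $f(x)\le1/x$ for $x\ge t^2$. So $f\le\varphi$. By \eqref{eq:rank}, the bound $H_0\succeq-o(1)$ and Lemma~\ref{lem:res},
\[
n^{-1}\tr\{\cB_e\varphi(H)\}\ge n^{-1}\tr\{\cB_ef(H_0)\}-o(1)\ge e^T\Psi(\delta^*)e-\omega'(t)-o_p(1),
\]
where $\omega'(t)=\omega(t)+2t\{1+\omega(t^2)\}$. For $V=\spn(\bX_k\widehat B_k)$, equations \eqref{eq:key1} and \eqref{eq:key2} now give
\[
n^{-1}\|P_V\bA_ke\|^2\le e^TQ^*e+\omega'(t)+o_p(1).
\]
Let $t\downarrow0$, and let $e$ range over finite nets of the unit sphere. We obtain
\begin{equation}\label{eq:insample}
\bA_k^TP_V\bA_k/n\preceq Q_k^*+o_p(1)I.
\end{equation}
Lemma~\ref{lem:convert} and Proposition~\ref{pn:fix} complete the proof.\qed

\subsection{Proof of Theorem~\ref{thm:attain}}

If $\delta^*=0$, part (a) follows from Theorem~\ref{thm:limit}. In Steps 1 and 2 we assume $\delta^*\neq0$ and work with the training sample. We write $n$ for its size there, which does not change the $\gamma_k$.

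\emph{Step 1: a spectral gap.} Put $C^\circ=I+P_*(C-I)P_*$. By Lemma~\ref{lem:pop}(a), $C^\circ$ agrees with $C$ on the range of $P_*$ and with $I$ on its kernel. By \ref{a3}, there is a deterministic choice of $R\in\cD$ with $\E\|R(Z)-C^\circ(Z)\|^2\to0$. Let $\Psi^\circ$ and $T^\circ$ be the maps \eqref{eq:T} for $C^\circ$, and put
\[
\delta'=\delta^*/2-(I-P_*)/(2b).
\]
The matrix $T^\circ(\delta')-\delta'$ commutes with $P_*$. It is positive definite on the range of $P_*$ by \eqref{eq:strict}, and equals $(I-c)/(2b)$ on the kernel. Let $3\eta>0$ be its smallest eigenvalue.

Apply Lemma~\ref{lem:null} with the weights $\{R(Z_i)^{-1}+\delta'\}^{-1}$, whose block-diagonal average tends to $\Psi^\circ(\delta')$. As in \eqref{eq:gap}, the compression of $H_R$ to $\cE_0$ is at least $2\eta$ with probability tending to one. The same holds for $H_{C^\circ}$. By the Courant--Fischer theorem, each of $H_R$ and $H_{C^\circ}$ has at most $d_0$ eigenvalues below $2\eta$.

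\emph{Step 2: this candidate has optimal accuracy.} Define $\Pi$, $\varphi$ and $\widehat\bW$ with this $\eta$. The operators $H$ and $H_0$ commute with $P_*$, and $H=H_{C^\circ}$ on $P_*\cE$. Put $f(x)=1/\max(x,2\eta)$. On $P_*\cE$, the difference $\varphi(H)-f(H)$ has bounded rank and norm. On $P_*\cE_0$, we have $\|f(H_0)-(H_0+t)^{-1}\|\le t/\eta^2$. Let $e\in\R^{r_k}$ be a unit vector in the range of $P_*$. By \eqref{eq:rank} and Lemma~\ref{lem:res} with $t\downarrow0$, we get $n^{-1}\tr\{\cB_e\varphi(H)\}\to e^T\Psi(\delta^*)e$. So \eqref{eq:key1} gives
\begin{equation}\label{eq:mass}
n^{-1}\|\widehat\bA_ke\|^2\to e^TQ^*e\quad\text{in probability}.
\end{equation}

Put $\xi=P_*\widehat\bW$. The projection $\Pi P_*$ has rank at most $d_0$. Lemma~\ref{lem:post}(b), applied to $H\Pi P_*$, therefore gives $\|H\xi\|^2=o_p(n)$. Let $\Xi_i=R(Z_i)^{-1}-C^\circ(Z_i)^{-1}$. Apply \eqref{eq:key} to $P_*\Xi^2P_*$ and drop the nonnegative trace term. This yields
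\[
\|\Xi\xi\|^2\le\|\Xi P_*\bW\|^2+o_p(n)=o_p(n),
\]
because $\E\|\Xi_i\|^2\to0$. Hence $\|H_R\xi\|\le\|H\xi\|+\|\Xi\xi\|=o_p(\sqrt n)$. By Step 1, $\xi$ is within $o_p(\sqrt n)$ of the span of the $d_0$ lowest eigenvectors of $H_R$. In particular, $\widehat\bA_ke$ is within $o_p(\sqrt n)$ of $V=V_k(R)$.

By \eqref{eq:key2} and \eqref{eq:mass}, $n^{-1}\|P_V\bA_ke\|^2\to e^TQ^*e$ for $e$ in the range of $P_*$. For $e$ in the kernel, the limit is zero by \eqref{eq:insample}. Thus $\bA_k^TP_V\bA_k/n\to Q_k^*$. Lemma~\ref{lem:convert} gives
\begin{equation}\label{eq:candidate}
K_k\{B_k(R)\}\to K_k^*\quad\text{in probability}.
\end{equation}

\emph{Step 3: selection.} Now let $\delta^*$ be arbitrary, and condition on the training sample. For each $R\in\cD$, choose a basis $\bar B_k$ of $\spn\{B_k(R)\}$ with $\cov(\bar B_k^TX_k)=I$. Let $y$ stack the vectors $\bar B_k^TX_k$. Given $Z$, it is Gaussian with covariance at most $bI$. Consider the held-out averages of $yy^T$, of $yy^T\otimes R'(Z)^{-1}$ and of $\log\det R'(Z)$. Since $\log|\cD|=O(\ell_n)$, Bernstein's inequality and a union bound show that they are within $O_p(\tau_n)$ of their means, uniformly in $R,R'\in\cD$.

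In particular, $B_k(R)O_k=\bar B_k\{\bar O_k+O_p(\tau_n)\}$ uniformly, where $\bar O_k$ is semi-orthogonal and $\bar B_k\bar O_k$ has the same span as $B_k(R)O_k$. Let $M$ have blocks $M_k=\cov(\bar O_k^T\bar B_k^TX_k,A_k)$. It is a contraction, and the blocks of $K=M^TM$ are the accuracies of this candidate. The stacked vectors $\bar O_k^T\bar B_k^TX_k$ have conditional covariance $C_M=I+M(C-I)M^T$. So, uniformly over the candidates, \eqref{eq:loss} is within $O_p(\tau_n)$ of
\begin{equation}\label{eq:poploss}
\E\{\log\det R'+\tr(R'^{-1}C_M)\}-r\ \ge\ \E\log\det C_M=-\cI(K).
\end{equation}
Equality holds when $R'=C_M$. Under $H_0$ we have $\cI\equiv0$. The minimum of \eqref{eq:loss} is then at least $-O_p(\tau_n)$, and the level tends to zero.

Suppose $\delta^*\ne0$, and take $R$ from Step 1. If the span of $\bar O_k$ contains the columns of $\cov(\bar B_k^TX_k,A_k)$, then $\bar B_k\bar O_k$ has the same accuracy as $\bar B_k$. By \eqref{eq:candidate}, some candidate in the net therefore has $K=K^*+o_p(1)$. By \ref{a3}, $\cD$ approximates $C_M$ in mean square, uniformly in $M$. Hence the minimum of \eqref{eq:loss} is at most $-\cI(K^*)+o_p(1)$. Lemma~\ref{lem:pop}(b) gives $\cI(K^*)>\cI(0)=0$, which proves (b).

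By \eqref{eq:poploss}, the accuracy $\widehat K$ of the selected candidate satisfies $\cI(\widehat K)\ge\cI(K^*)-o_p(1)$. Theorem~\ref{thm:limit}, applied to the whole algorithm, gives $\widehat K\preceq K^*+o_p(1)I$. By compactness, continuity of $\cI$ and Lemma~\ref{lem:pop}(b), these two facts force $\widehat K\to K^*$ in probability.\qed

\subsection{Proof of Theorem~\ref{thm:detect}}

\emph{Step 1: $H$ is bounded below.} Since $\rho<1$, there is a symmetric block-diagonal $M_0$ with $M_0-\cL M_0=I$. For $\delta=-\varepsilon M_0$, we have $T(\delta)-\delta=\varepsilon I+O(\varepsilon^2)$. By \eqref{eq:gap}, there is $\eta>0$ such that $H_0\succeq\eta$ with probability tending to one. As $\delta^*=0$, Lemma~\ref{lem:res} then gives $\max_i\|[H_0^{-1}]_{ii}-C_i\|\to0$ in probability.

Every element of $\cE$ is $h+y$, where $h=\bW M$ with $M$ block diagonal, and $y\in\cE_0$. Put $D_i=C_i^{-1}-c_n$ and $y_h=-H_0^{-1}Dh$. Completing the square gives
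\[
\ip{h+y}{D(h+y)}=\ip h{(D-DH_0^{-1}D)h}+\ip{y-y_h}{H_0(y-y_h)}.
\]
Given the covariates, $H_0$ is independent of $\bW$, whose rows are independent and centered Gaussian. The first term on the right is thus within $O_p(\sqrt n)\|M\|^2$ of its conditional mean. This holds uniformly in $M$, since $M$ has finitely many entries. We have $D_i-D_iC_iD_i=c_n-c_nC_ic_n$. So the first term, divided by $n$, converges to
\[
\tr(M^TMc)-\E\tr\{(Mc)^TC(Mc)C\}\ge(1-\rho)\tr(M^TMc),
\]
by \eqref{eq:rho} applied to $Mc$. Also $\|h\|^2\le Ln\|M\|^2$ and $\|y_h\|\le L\|h\|$. After decreasing $\eta$, we conclude that $H\succeq\eta$ with probability tending to one.

\emph{Step 2: the likelihood ratio is tight.} Keep the covariates and the $\bN_k$, and replace $\bW$ by an independent matrix of standard normal entries. This gives a sample from $H_0$. Let $H'$ and $\Lambda'$ be the operator $H_C$ and the likelihood ratio evaluated at that sample. Then $\E\Lambda'=1$. Applying Lemma~\ref{lem:null} with $q_k=p_k$ as in Step 1, we may assume $H'\succeq\eta$ as well.

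Both $H$ and $H'$ compress to $H_0$ on a subspace of codimension $d_0$, and both have eigenvalues in $[\eta,b]$. By the Schur complement formula, $\det H/\det H'$ is bounded above and below, and $H^{-1}-H'^{-1}$ has bounded rank and norm. For a constant block-diagonal $M$, Lemma~\ref{lem:post}(b) applied to $H^{-1}M$ therefore gives
\[
\tr(H'^{-1}M)=\ip{\bW}{M\bW}+O_p(\sqrt n)=n\tr M+O_p(\sqrt n).
\]
Draw $w$ from $\mathrm N(0,H'^{-1})$. By the last display, $S_k(w)$ has conditional mean $I+O_p(n^{-1/2})$. Its entries have conditional variance $O(1/n)$. Hence $\Theta(w)=O_p(1)$, and $\E_we^{-\Theta(w)}$ is bounded away from zero in probability. Put $a_n'=a_n(2\pi)^{\dim(\cE)/2}$. Lemma~\ref{lem:post}(a) and $\Theta\ge0$ give
\[
\Lambda\le a_n'(\det H)^{-1/2},\qquad \Lambda'=a_n'(\det H')^{-1/2}\,\E_we^{-\Theta(w)}.
\]
Thus $\Lambda\le O_p(1)\Lambda'=O_p(1)$ under the alternative. An invariant test is $\cF$-measurable. If its level is $\alpha_n$, then its power is at most $\Pr(\Lambda>x)+x\alpha_n$ for every $x$. Let $n\to\infty$, and then $x\to\infty$.\qed

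\subsection{Remaining proofs}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Under \eqref{eq:two}, the numerator of \eqref{eq:rho} minus its denominator is
\[
2\,\E\tr(M_1^TFM_2F^T)-(\gamma_1/c_1)\|M_1\|_F^2-(\gamma_2/c_2)\|M_2\|_F^2.
\]
For given norms $x_k=\|M_k\|_F$, its maximum is $2\kappa x_1x_2-(\gamma_1/c_1)x_1^2-(\gamma_2/c_2)x_2^2$. The maximum of this form over $x_1^2+x_2^2=1$ has the sign of $\kappa-\kappa_c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
We use the familiar reading of a Wishart prior as additional observations. Consider an enlarged model, in which a subject comes from the original model with probability $\theta$. Otherwise the subject is flagged, through a special value of $Z$, and has $F=0$. Choose a sample size asymptotic to $n/\theta$, large enough that with probability tending to one there are at least $n$ unflagged and $\max_kp_k$ flagged subjects. This model has dimension ratios $\theta\gamma_k$ and signal strength $\theta\kappa$. By Corollary~\ref{cor:two}, it has $\rho\le1$.

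Let $G_k$ hold the first $p_k$ flagged rows of modality $k$, and let $\bX_k$ hold the first $n$ unflagged rows. Apply the given estimator to the matrices $\bX_kG_k^{-1}$, and multiply its output on the left by $G_k^{-1}$. If there are too few rows, use any equivariant rule. This defines an equivariant estimator in the enlarged model, so its expected accuracies tend to zero by Theorem~\ref{thm:limit}.

Take $U_k=I$ in the enlarged model. Given $G_1$ and $G_2$, the transformed data follow the original model with $U_k=G_k^{-T}$, and the two estimators have the same accuracy. For each $n$, choose values of $G_1,G_2$ at which the conditional expectation of $\tr K_1+\tr K_2$ is at most its average.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pn:moment}]
By rotation, take the true directions to be the first coordinate vectors $e_1$. Let $j$ maximize $|Z_j|$. Let $u$ and $v$ be the unit vectors along the $j$th rows of $\bN_1$ and $\bN_2$, with a zero first coordinate. By independence, the other subjects contribute $O_p(n^{-1/2})$ to $u^T\widetilde\Delta v$. Hence $\|\widetilde\Delta\|^2\ge\{2\gamma_1\gamma_2-o_p(1)\}\log n$. On the other hand,
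\[
\E\|\widetilde\Delta^Te_1\|^2\le\{\E ZF(Z)\}^2+n^{-1}\E(Z^2A_1^2\|Y\|^2)=O(1).
\]
The leading left singular vector $\widehat u$ satisfies $|e_1^T\widehat u|\,\|\widetilde\Delta\|\le\|\widetilde\Delta^Te_1\|$. So its accuracy $(e_1^T\widehat u)^2$ is $O_p(1/\log n)$. The right singular vector is treated in the same way.
\end{proof}

\end{document}
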